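# Optimal Proximity to Approximate KKT Points with One Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for nonsmooth constrained optimization usually certify that their output lies near an approximate KKT point. Deng, Kalan, Neugut and Mahdavi reach distance $O(\epsilon)$ from an $\epsilon$-KKT point with $\widetilde O(\epsilon^{-4})$ stochastic subgradients and one projection. We determine how small a dimension-free guarantee on this distance can be. We use their assumptions: a Lipschitz weakly convex objective, and either a regular convex constraint or a smooth constraint with an infeasible-slope bound. For small $\epsilon$ and fixed problem constants that admit a ball constraint, the optimal distance after $N\ge C\epsilon^{-4}$ calls is $\exp(-\Theta(\epsilon\sqrt N))$. Thus $O(\epsilon^{-4})$ calls improve the distance from $O(\epsilon)$ to $e^{-\Theta(1/\epsilon)}$, and no further. The upper bound uses one projection. The lower bound holds in dimension polynomial in $N$, for a convex objective, against randomized methods with exact derivatives and unlimited projections. We also characterize convergence to a single $\epsilon$-KKT point: for nonincreasing $a_j>0$, the rate $\exp(-\sum_{j\le N}a_j)$ is attainable if and only if $\sum_j a_j^2<\infty$. For smooth objectives with a convex constraint, one projection gives distance zero, whereas methods without a projection remain subject to a root-exponential lower bound.

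## 1 Introduction

We study the constrained problem
$$
\min_{x\in\mathbb R^d} f(x)\qquad\text{subject to}\qquad x\in\mathcal C:=\{x:g(x)\le0\},\tag{1}
$$
where $f$ is weakly convex and possibly nonsmooth. Its set of $\epsilon$-KKT points is
$$
\mathcal K_\epsilon:=\{y\in\mathcal C:\ \|v+\mu\nabla g(y)\|\le\epsilon\text{ and }\mu g(y)=0\text{ for some }v\in\partial f(y),\ \mu\ge0\}.
$$
Subgradients can jump, so a first-order method generally cannot land in this set. Guarantees therefore involve two tolerances: the residual $\epsilon$ and the distance from the output to $\mathcal K_\epsilon$.

Deng et al. (2026) show that $\widetilde O(\epsilon^{-4})$ stochastic subgradients and a single projection onto $\mathcal C$ give a feasible output at distance $O(\epsilon)$. In unconstrained weakly convex optimization, the exponent four is optimal even with exact subgradients (Li and Pan, 2026). That leaves the second tolerance, which measures how much the certificate says about the point actually returned:

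*How close to an $\epsilon$-KKT point can a method get with $N$ oracle calls, and do further projections help?*

In a proximal method the two tolerances are linked by the proximal weight. Raising the weight shortens the distance, but every inexact step can add to the residual. It is not clear that this accumulation is unavoidable when the oracle is exact. The usual hard convex functions do not show it. Once a few of their affine pieces are known, a tie between those pieces can be computed to any precision.

We construct a convex function on which the accumulation is unavoidable. The construction prescribes the convex conjugate near the origin, which locates all approximately stationary points at once.

**Our results.** Upper bounds hold under Assumption 1, which covers both constraint settings of Deng et al., with probability at least $2/3$. Lower bounds concern small $\epsilon$ and dimension polynomial in the number of calls. When comparing the two, we fix problem constants that admit a ball constraint.

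- *Fixed budget.* After $N$ exact queries, any randomized method can be left at distance $\Omega(e^{-O(\epsilon\sqrt N)})$ from $\mathcal K_\epsilon$, even for a convex objective over a known ball (Theorem 1). A one-projection method matches the exponent once $N\ge C\epsilon^{-4}$ (Theorem 2).
- *A single limit point.* For nonincreasing $a_j>0$, convergence to one point of $\mathcal K_\epsilon$ at the dimension-free rate $\exp(-\sum_{j\le N}a_j)$ is possible exactly when $(a_j)$ is square summable (Theorem 3).
- *The value of the projection.* For a smooth objective and a convex $C^1$ constraint, one projection reaches $\mathcal K_\epsilon$ itself. Without it, the lower bound persists even for a known linear objective (Theorem 4).
- *Unconstrained convex functions.* For a 1-Lipschitz convex function with a minimizer in the unit ball, getting within a small distance $\delta$ of an $\epsilon$-stationary point takes $\Theta(\epsilon^{-2}\log^2(1/\delta))$ exact queries. The same holds for Goldstein stationarity when $\delta\le\epsilon^2$ (Corollary 1).

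## 2 Related Work

**One projection and weak convexity.** Methods with a single final projection originate with Mahdavi et al. (2012). Deng et al. (2026) extend them to (1), building on the proximal analyses of Davis and Grimmer (2019) and Davis and Drusvyatskiy (2019). We use their hinge penalty and their argument that a small penalized residual forces feasibility. The lower bounds of Li and Pan (2026), and the parallel bounds of Liu (2026), concern the usual Moreau-envelope criterion. That criterion corresponds to a distance of order $\epsilon$.

**Proximity to stationary points.** Geometrically growing regularization is due to Allen-Zhu (2018). Davis and Drusvyatskiy (2018) apply it to nonsmooth convex functions. In our normalization their bound is $O((\epsilon^{-2}+\delta^{-2})\log^3(1/\delta))$ for distance $\delta$. For the weaker Goldstein criterion on convex functions, Kornowski and Shamir (2022) give the upper bound $\widetilde O(\epsilon^{-2}\delta^{-2/3})$ and the separate lower bounds $\Omega(\epsilon^{-2})$ and $\Omega(\sqrt{\log(1/\delta)})$. These are the closest results we know, and Corollary 1 closes the gaps between them for small $\delta$. Foster et al. (2019) show that a logarithmic overhead is necessary for making the gradient of a smooth convex function small. Their overhead comes from oracle noise, while our lower bounds use none.

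**Lower-bound techniques.** Revealing one hidden direction per query goes back to Nemirovski and Yudin (1983). We use the random rotations of Woodworth and Srebro (2016) and Carmon et al. (2020). We also adapt the wall function of Bubeck et al. (2019). Our version acts at every length scale, so the dimension stays polynomial although the target distance is exponentially small.

## 3 Main Results

**Notations.** Norms are Euclidean, $\mathcal B$ is the closed unit ball, and $[u]_+=\max\{u,0\}$. We write $\mathcal P_D$ for projection onto $D$ and $N_D$ for the normal cone. A function is $\ell$-weakly convex if its sum with $\frac\ell2\|\cdot\|^2$ is convex. Logarithms are natural.

### 3.1 Penalized Proximal Subgradient Method with Doubling

**Assumption 1 (Problem class).**

- The set $\mathcal C\subseteq\mathcal B$ is nonempty and closed, and a point $x_0\in\mathcal B$ is given.
- On an open convex neighborhood of $\mathcal B$, the objective is $\ell$-weakly convex and $G_f$-Lipschitz, with $\ell>0$, and $g$ is $C^1$. Also $\|\nabla g\|\le G_g$ on $\mathcal B$, and $\|\nabla g\|\ge\sigma>0$ where $g=0$.
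- A *call* at $x$ returns $g(x)$, $\nabla g(x)$ and a vector $\widetilde v(x)$ of norm at most $G_f$ whose conditional mean lies in $\partial f(x)$.
- One of the following holds on that neighborhood.
  - **(C)** The function $g$ is convex.
  - **(N)** The gradient $\nabla g$ is $L_g$-Lipschitz, $\mathcal C\subset\operatorname{int}\mathcal B$, and $\operatorname{dist}(0,\nabla g(x)+N_{\mathcal B}(x))\ge\sigma$ for all $x\in\mathcal B\setminus\mathcal C$.

Set
$$
\lambda:=2G_f/\sigma,\qquad \Psi:=f+\lambda[g]_+,\qquad G:=G_f+\lambda G_g .
$$
Then $\Psi$ is $\rho$-weakly convex, with $\rho:=\ell$ in case (C) and $\rho:=\ell+\lambda L_g$ in case (N).

The first loop below follows Deng et al. The second loop doubles the proximal weight at each step.

> **Algorithm 1.** Input: $x_0,\beta,T,K$ and inner budgets $K_1,\dots,K_S$.
>
> 1. For $t=0,\dots,T-1$, set $x_{t+1}\gets\operatorname{PSM}(x_t,\beta,K)$.
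> 2. Draw $J$ uniformly from $\{0,\dots,T-1\}$ and set $w_0\gets x_J$.
> 3. For $j=1,\dots,S$, set $w_j\gets\operatorname{PSM}(w_{j-1},2^{j-1}\beta,K_j)$.
> 4. Return $\hat x\in\mathcal P_{\mathcal C}(w_S)$.
>
> **Subroutine** $\operatorname{PSM}(x,\beta',K')$. Start from $z_1=x$ and return $z_{K'+1}$, where
> $$z_{s+1}=\mathcal P_{\mathcal B}\Big(z_s-\tfrac{2}{\beta'(s+1)}\big[\widetilde v(z_s)+\lambda\mathbf 1\{g(z_s)>0\}\nabla g(z_s)+\beta'(z_s-x)\big]\Big).$$

We use the parameters
$$
\beta:=8\rho,\qquad T:=\lceil72\beta G/\epsilon^2\rceil,\qquad K:=\lceil288G^2/\epsilon^2\rceil,\qquad N_0:=2KT.\tag{2}
$$
For fixed problem constants, $N_0=O(\epsilon^{-4})$.

### 3.2 Nonsmooth Objective with a Fixed Budget

The lower bound allows a stronger oracle than Assumption 1. An *exact query*, made anywhere in $\mathbb R^d$, returns the value of $f$ and its derivatives of all orders. A method may make $Q$ such queries at once in each adaptive round.

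**Theorem 1 (Lower bound).** *Let $0<\epsilon\le G_f/32$ and $N,Q\ge1$. Take $g(x)=\sigma(\|x\|^2-\frac14)$ and $x_0=0$. There is a dimension $d=O(N^3\log(2NQ))$ with the following property. For every randomized method making $N$ rounds of $Q$ exact queries, there is a convex, $G_f$-Lipschitz, $C^\infty$ objective on $\mathbb R^d$ for which the output satisfies*
$$
\Pr\Big\{\operatorname{dist}(\hat x,\mathcal K_\epsilon)>\frac1{32}\exp\Big(-\frac{46\,\epsilon\sqrt N}{G_f}\Big)\Big\}\ge0.99 .
$$

The feasible set is known, so projections are free. The instance satisfies both (C) and (N), with $G_g=L_g=2\sigma$ and any $\ell>0$. Accordingly, we say that the constants *admit a ball constraint* if $G_g,L_g\ge2\sigma$. The theorem places no bound on the Lipschitz constant of $\nabla f$.

**Theorem 2 (Matching bound with one projection).** *Suppose Assumption 1 holds, $0<\epsilon<G_f$ and $N\ge N_0$. Run Algorithm 1 with (2), $S=\lfloor\sqrt{N/(10K)}\rfloor$ and $K_j=5SK$. It uses at most $N$ calls and one projection onto $\mathcal C$. Its output is feasible, and*
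$$
\Pr\Big\{\operatorname{dist}(\hat x,\mathcal K_\epsilon)\le\frac{4\epsilon}{\beta}\exp\Big(-\frac{\epsilon\sqrt N}{78\,G}\Big)\Big\}\ge\frac23 .
$$

**Remark 1.** Fix constants that admit a ball constraint, and let $\epsilon$ be small. For all $N\ge N_0$, the optimal dimension-free distance is $\exp(-\Theta(\epsilon\sqrt N))$. At $N=N_0$ this is $e^{-\Theta(1/\epsilon)}$. Exact derivatives, parallel queries and additional projections can change only the constant in the exponent. As in Deng et al., the projection is counted as one oracle call, whatever its computational cost.

### 3.3 Convergence to a Single KKT Point

The nearby KKT point in Theorem 2 depends on the budget. One may instead want a single run that computes more and more digits of one point.

Let $a_1\ge a_2\ge\dots>0$, and let $\hat x_N$ be the point that a method reports after at most $N$ calls. We call $(a_j)$ *attainable* if there are a method and a constant $C$ such that, on every instance of Assumption 1 in every dimension,
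$$
\Pr\Big\{\exists y\in\mathcal K_\epsilon\ \ \forall N\ge0:\ \ \|\hat x_N-y\|\le C\exp\Big(-\sum_{j\le N}a_j\Big)\Big\}\ge\frac23 .\tag{3}
$$
The method and $C$ may depend on $\epsilon$, the sequence and the problem constants. The constant $C$ may not depend on the dimension.

**Theorem 3 (Attainable rates).** *Fix constants that admit a ball constraint, and let $0<\epsilon\le G_f/32$. A positive nonincreasing sequence is attainable if and only if*
$$\sum_{j\ge1}a_j^2<\infty .$$
*Sufficiency requires no projection onto $\mathcal C$. Necessity holds for convex objectives, with exact queries and unlimited projections.*

**Remark 2.** For every $c>0$, the rate $\exp(-c\sqrt N/\log N)$ is attainable and the rate $\exp(-c\sqrt{N/\log N})$ is not. In particular, no method converges to a single point at the fixed-budget rate of Theorem 2. The reported points may be infeasible. Projecting once, whenever the run is stopped, gives feasibility and at most doubles the distance to $y$.

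### 3.4 Smooth Objective with and without the Projection

**Theorem 4 (Smooth objective with a convex constraint).**

*(a) Suppose Assumption 1(C) holds, $\nabla f$ is $\ell$-Lipschitz and $0<\epsilon<G_f$. For fixed constants, $O(\epsilon^{-4})$ calls and one projection return a point of $\mathcal K_\epsilon$ with probability at least $2/3$.*

*(b) Let $\kappa\ge1$, $N\ge\kappa^2$ and $0<\epsilon\le1/64$. Consider a randomized method that makes $N$ calls and has no other access to $\mathcal C$. There is an instance of Assumption 1(C) in dimension $O(N^3\log(2N))$ on which*
$$
\Pr\Big\{\operatorname{dist}(\hat x,\mathcal K_\epsilon)>\frac1{32}\exp\Big(-\frac{92\,\epsilon\sqrt N}{\kappa}\Big)\Big\}\ge0.99 .
$$
*The instance has a known linear objective, a feasible initial point, and $(G_f,G_g,\sigma)=(1,6\kappa,1/32)$.*

**Remark 3.** Part (a) spends the projection on a standard projected gradient step, and is included for contrast. In part (b) we have $G=\Theta(\kappa)$. The unprojected, possibly infeasible iterate $w_S$ also satisfies the distance bound of Theorem 2. For $N\ge N_0$, the exponent in (b) is therefore tight up to a universal factor, including its dependence on $G_g/\sigma$.

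### 3.5 Convex Objective without Constraints

A point $y$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial f(y))\le\epsilon$. A point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if some convex combination of subgradients at points within $\delta$ of $x$ has norm at most $\epsilon$.

**Corollary 1.** *Consider convex $G_f$-Lipschitz functions on $\mathbb R^d$, with $d$ arbitrary, that have a minimizer in $\mathcal B$. Let $0<\epsilon\le G_f/128$ and $0<\delta\le1/64$. Finding a point within $\delta$ of an $\epsilon$-stationary point takes*
$$
\Theta\Big(\frac{G_f^2}{\epsilon^2}\log^2\frac1\delta\Big)
$$
*exact first-order queries, both deterministically and with success probability $2/3$. If $\delta\le(\epsilon/G_f)^2$, the same holds for finding a $(\delta,\epsilon)$-Goldstein stationary point.*

## 4 Proof Overview

We describe the two mechanisms here. The appendices contain the full proofs.

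**Lower Bounds: Prescribe the Conjugate.** Consider a function of the form
$$F(x)=\max_{v\in V}\{\phi(v)-\langle v,x\rangle\},$$
where $\phi$ is concave on $\mathbb R^M$ and $V$ contains a ball around the origin. Its approximately stationary points are the gradients $\nabla\phi(v)$ at small $v$. We take
$$
\phi(v)=\omega\big(v_1+\omega(v_2+\dots+\omega(v_M))\big),
$$
where $\omega$ is concave, nondecreasing and eventually constant. One large entry $v_k$ then erases all later entries. Placing such truncated vectors in $V$ makes each query reveal only one new coordinate, while $F$ remains $O(1)$-Lipschitz.

The coordinates of $\nabla\phi(v)$ are products $\prod_{i\le j}(1+h_i)^{-1}$. For a parameter $b$, we design $\omega$ so that a telescoping argument gives
$$
b\sum_jh_j\le(b\sqrt M+\|v\|)^2 .
$$
With $\|v\|\le\epsilon$ and $b=\epsilon/\sqrt M$, every coordinate is at least $e^{-4\epsilon\sqrt M}$. A method that has found only half of the coordinates cannot cancel the others. Letting $b$ vary along the chain gives the necessity in Theorem 3.

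**Upper Bounds: Errors Add in Squares.** Each doubling of the proximal weight halves the distance allowed by a given residual. An inner run of length $K_j$ adds $O(G^2/K_j)$ to the *squared* residual. It therefore suffices that $\sum_j1/K_j=O(\epsilon^2/G^2)$. With $S$ equal stages, the cost is $O(G^2S^2/\epsilon^2)$. With infinitely many stages, the same condition becomes square summability.

## 5 Conclusion

For nonsmooth objectives, fixed problem constants and budgets $N\ge N_0$, one projection suffices for the optimal dimension-free distance $\exp(-\Theta(\epsilon\sqrt N))$ to an $\epsilon$-KKT point. Convergence to a single such point is governed by square summability. We have not determined the constant in the exponent, the smallest dimension in which the lower bound holds, or the dependence on $G_g/\sigma$ for nonsmooth objectives when one projection is allowed.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.
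- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 2019.
- Y. Deng, M. M. Kalan, E. J. Neugut and M. Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099, 2026.
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
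- D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 1991.
- G. Kornowski and O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.
- J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- K. Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.
- M. Mahdavi, T. Yang, R. Jin, S. Zhu and J. Yi. Stochastic gradient descent with only one projection. *NeurIPS*, 2012.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.
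- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A A Concave Function with a Slowly Decaying Gradient

For $b\in(0,1]$, define $q_b$ by $q_b(0)=0$ and
$$
q_b'(t)=\begin{cases}b,&t\le0,\\ \min\{1,\ b(1-t)^{-2}\},&0<t<1,\\ 1,&t\ge1.\end{cases}
$$
This derivative is continuous, lies in $[b,1]$, and is nondecreasing in both $t$ and $b$. We have $q_b(1)=2\sqrt b-b$ and $1\le q_b(2)\le2$. Moreover,
$$
b\,q_b'(t)\le\big(b+[q_b(t)]_+\big)^2 .\tag{4}
$$
Indeed, equality holds for $t\le0$. It also holds for $0\le t\le1-\sqrt b$, where $b+q_b(t)=b/(1-t)$. For larger $t$, the left side is constant and the right side increases.

The map $t\mapsto t+q_b(t)$ is an increasing convex bijection of $\mathbb R$. Let $\omega_b$ be the minimum of its inverse and the constant $2$. Then $\omega_b$ is concave and nondecreasing, $\omega_b(0)=0$, and $\omega_b=2$ on $[4,\infty)$.

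Fix $\mathbf b=(b_1,\dots,b_M)$ with $1\ge b_1\ge\dots\ge b_M>0$. Put $D:=0$ if all entries are equal, and $D:=4\sqrt{b_1}$ otherwise. We call $\mathbf b$ *admissible* if $D\le1/5$. For $v\in\mathbb R^M$, define
$$
t_{M+1}:=0,\qquad t_j:=\omega_{b_j}(v_j+t_{j+1}),\qquad\phi(v):=t_1 .
$$
The function $\phi$ is concave, $\phi(0)=0$ and $\phi\le2$. For every $v$ and every $k\le M$,
$$
\phi(v)\le\phi(v_{<k},4,0,\dots,0)=\phi(v_{<k},5,0,\dots,0).\tag{5}
$$
This holds because the last two arguments give $t_k$ its largest possible value, $2$, and each $\omega_{b_j}$ is nondecreasing.

**Lemma 1 (Gradient decay).** *Let $\mathbf b$ be admissible and $\|v\|\le1/2$. Then $\phi$ is $C^1$ near $v$, and there are $h_j\in[b_j,1]$ with*
$$
\partial_j\phi(v)=\prod_{i\le j}(1+h_i)^{-1},\qquad\sum_{j=1}^Mb_jh_j\le\big(\|\mathbf b\|+\|v\|+\sqrt D\big)^2 .
$$

*Proof.* Put $p_j:=[q_{b_j}(t_j)]_+$ and $E_j(t):=\int_0^t[q_{b_j}(s)]_+\,ds$. Each $E_j$ is convex and nonnegative, with $E_j'(t_j)=p_j$. The definition of $t_j$ gives $v_j\ge q_{b_j}(t_j)+t_j-t_{j+1}$. Multiplying by $p_j$ and using convexity,
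$$
p_jv_j\ge p_j^2+E_j(t_j)-E_j(t_{j+1}).
$$
Each difference $E_{j-1}-E_j$ is nondecreasing, and $t_j\le2$. Summing over $j$ therefore gives
$$
\langle p,v\rangle\ge\|p\|^2+E_1(t_1)-\sum_{j=2}^M(E_{j-1}-E_j)(t_j)\ge\|p\|^2-\big(E_1(2)-E_M(2)\big).
$$
The last bracket vanishes when $\mathbf b$ is constant. In general it is at most $2q_{b_1}(1)\le4\sqrt{b_1}$, since $q_{b_1}-q_{b_M}\le q_{b_1}(1)$ on $[0,2]$. Hence $\|p\|^2\le\|p\|\|v\|+D$, and
$$\|p\|\le\|v\|+\sqrt D<1 .$$

Since $q_b(2)\ge1$, every $t_j$ is less than $2$. The truncations at $2$ are thus inactive near $v$. The chain rule gives the product formula with $h_j=q_{b_j}'(t_j)$. Finally, (4) yields $\sum_jb_jh_j\le\|\mathbf b+p\|^2$. ∎

## B Proofs of the Lower Bounds

### B.1 The Hard Function

Fix an admissible $\mathbf b$ and a number $R>0$ with
$$
R^2\ge\sum_{j=1}^M\prod_{i\le j}(1+b_i)^{-2}.\tag{6}
$$
Then $R\ge1/2$. By Lemma 1, for $\|v\|\le1/2$ the vector $z=\nabla\phi(v)$ satisfies $\|z\|\le R$ and $z_1\ge\dots\ge z_M\ge2^{-M}$.

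Put $\zeta:=2^{-M}/10$. By uniform continuity, choose $\theta\in(0,1/4]$ such that $\|\nabla\phi(v)-\nabla\phi(v')\|\le\zeta/2$ whenever $\|v\|,\|v'\|\le1/2$ and $\|v-v'\|\le\theta$. Set
$$
\tau:=\frac{\theta\zeta}6,\qquad\gamma:=\frac1{11M^{3/2}},\qquad c_k:=1+\frac{M+1-k}M\quad(1\le k\le M+1).
$$
Note that $\tau\le1/480$ and $c_k\in[1,2]$.

Let $d>M$. Identify $\mathbb R^M$ with the first $M$ coordinates of $\mathbb R^d$, and write $x_\perp:=x_{>M}$. Define subsets of $\mathbb R^M$ by
$$
V_k:=\{(v_{<k},5,0,\dots,0):\|v_{<k}\|\le\tfrac12\}\quad(k\le M),\qquad V_{M+1}:=\{v:\|v\|\le\tfrac12\}.
$$
For $k\le M+1$, let
$$
P_k:=\{p\in\mathbb R^d:\ \|p\|\le1,\ \ p_j=0\ (j<k),\ \ |p_j|\le\gamma\ (k\le j\le M)\},
$$
and set
$$
A_k(x):=\max_{v\in V_k}\{\phi(v)-\langle v,x\rangle\},\qquad W_k(x):=\max_{p\in P_k}\Big\{\langle p,x\rangle+\tau\sqrt{1-\|p\|^2}\Big\},
$$
$$
F:=\max_{1\le k\le M+1}\{A_k+c_kW_k\}.
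$$
The function $F$ is convex and 8-Lipschitz.

Let $\bar F$ be the convolution of $F$ with a smooth radial probability density supported in the ball of radius $\gamma\tau/8$. Then $\bar F$ is convex, 8-Lipschitz and $C^\infty$, and $F\le\bar F\le F+\tau$.

### B.2 Location of the Stationary Points

**Lemma 2 (Two-sided estimate).** *Let $v\in V_{M+1}$ and $z=\nabla\phi(v)$. For all $y\in\mathbb R^d$,*
$$
\bar F(y)\ge\phi(v)-\langle v,y\rangle+\|y_\perp\|,\qquad\bar F(z)\le\phi(v)-\langle v,z\rangle+3\tau .
$$

*Proof.* The first inequality comes from the term $k=M+1$, since $W_{M+1}(y)\ge\|y_\perp\|$.

For the second, put $m:=\phi(v)-\langle v,z\rangle$. Concavity gives $\phi(v')-\langle v',z\rangle\le m$ for all $v'\in\mathbb R^M$. Hence the term $k=M+1$ is at most $m+\tau$ at $z$.

Now let $k\le M$. By (5), lowering the $k$th entry of $v'\in V_k$ from $5$ to $4$ leaves $\phi(v')$ unchanged. Therefore $A_k(z)\le m-z_k$. Since $z$ is nonincreasing and $z_\perp=0$,
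$$c_kW_k(z)\le2(\gamma Mz_k+\tau)\le z_k+2\tau .$$
Thus $F(z)\le m+2\tau$, and $\bar F(z)\le m+3\tau$. ∎

**Lemma 3 (Stationary points).**

*(a) If $s=\nabla\bar F(y)$ has norm at most $1/4$, then $\|y-\nabla\phi(-s_{\le M})\|\le\zeta$.*

*(b) If $\|y\|\ge4R$ and $\nu\ge0$, then $\|\nabla\bar F(y)+\nu y\|>1/4$.*

*(c) The function $\bar F$ is nonnegative, attains its minimum, and satisfies $\bar F(0)\le4$.*

*Proof.* (a) Put $v=-s_{\le M}$ and $z=\nabla\phi(v)$. Choose a unit vector $u\in\mathbb R^M$ with $\langle u,z-y\rangle=\|z-y_{\le M}\|$. Set $v'=v+\theta u$ and $z'=\nabla\phi(v')$. Apply Lemma 2 at $v'$ to both function values in $\bar F(z')\ge\bar F(y)+\langle s,z'-y\rangle$. This gives
$$
3\tau\ge\theta\langle u,z'-y\rangle+\tfrac34\|y_\perp\|\ge\theta\big(\|z-y\|-\zeta/2\big).
$$
Since $3\tau=\theta\zeta/2$, the claim follows.

(b) On $V_{M+1}$ we have $\phi\ge-R/2$. Maximizing the first inequality of Lemma 2 over $v$ gives
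$$\bar F(y)\ge\tfrac12(\|y\|-R)\qquad\text{for all }y.\tag{7}$$
The point $z^0=\nabla\phi(0)$ satisfies $\bar F(z^0)\le3\tau<R/4$ and $\|z^0\|\le R$. If $\|y\|\ge4R$, then $\langle y,y-z^0\rangle\ge0$, and so
$$
\langle\nabla\bar F(y)+\nu y,\ y-z^0\rangle\ge\bar F(y)-\bar F(z^0)>\tfrac14(\|y\|+R)\ge\tfrac14\|y-z^0\| .
$$

(c) Nonnegativity is Lemma 2 with $v=0$, and (7) gives coercivity. Finally, $\bar F(0)\le2+3\tau$. ∎

### B.3 One Direction per Round

Write $m_k(x):=(\tau^2+\|x_{\ge k}\|^2)^{1/2}$, where the tail includes $x_\perp$. For $k\le M$, call $x$ *$k$-generic* if
$$|x_j|\le\tfrac\gamma2\,m_k(x)\qquad(k\le j\le M).$$

**Lemma 4 (Generic points).** *For each $k\le M$ there is a convex function $F^k$, depending only on $x_1,\dots,x_k$ and $\|x\|$, such that every $k$-generic $x$ has the following properties.*

*(a) $F=F^k$ on the ball of radius $\gamma\tau/4$ around $x$.*

*(b) If $z=\nabla\phi(v)$ with $\|v\|\le1/2$, and $\|y-z\|\le\zeta$, then $\|x-y\|\ge\frac12\|z_{\ge k}\|$.*

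*Proof.* For $i\le k$, define $W_i^k$ like $W_i$, but without the constraints $|p_j|\le\gamma$ for $j\ge k$. Put $F^k:=\max_{i\le k}\{A_i+c_iW_i^k\}$.

Fix a point $x'$ and the entries $p_{<k}$. By Cauchy–Schwarz, the maximum over $p_{\ge k}$ in $W_i^k(x')$ equals
$$
\langle p_{<k},x'_{<k}\rangle+m_k(x')\sqrt{1-\|p_{<k}\|^2},\qquad\text{attained at}\quad p_{\ge k}=\sqrt{1-\|p_{<k}\|^2}\ \frac{x'_{\ge k}}{m_k(x')} .\tag{8}
$$
Also, $A_i$ depends only on the first $i$ coordinates. So $F^k$ has the stated form.

(a) Let $\|x'-x\|\le\gamma\tau/4$. The function $m_k$ is 1-Lipschitz and at least $\tau$, so $|x_j'|\le\gamma m_k(x')$ for $k\le j\le M$. The maximizer in (8) therefore satisfies the omitted constraints. Hence $W_i(x')=W_i^k(x')$ for $i\le k$, and $W_k(x')=m_k(x')$.

It remains to discard the terms $i>k$. Given $v'\in V_i$, let $v=(v'_{<k},5,0,\dots,0)\in V_k$. By (5), $\phi(v)\ge\phi(v')$. The difference $v-v'$ is supported on $\{k,\dots,M\}$ and has $\ell_1$ norm at most $10+\sqrt M/2\le11\sqrt M$. Consequently,
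$$
A_i(x')\le A_k(x')+m_k(x')/M .
$$
We also have $c_iW_i(x')\le(c_k-1/M)\,m_k(x')$. Thus term $i$ is at most term $k$.

(b) Let $a=\|(x_k,\dots,x_M)\|$. Genericity gives $a\le\frac12m_k(x)\le\frac12(\tau+a+\|x_\perp\|)$, so $a\le\tau+\|x_\perp\|$. Since $z_\perp=0$,
$$
\|z_{\ge k}\|\le\tau+\|x_\perp\|+\|(z-x)_{\le M}\|\le\tau+\sqrt2\,\|x-z\|\le2\zeta+\sqrt2\,\|x-y\| .
$$
The claim follows from $2\zeta\le\|z_{\ge k}\|/5$. ∎

**Lemma 5 (Random instance).** *Let $\mathbf b$ be admissible, let $R$ satisfy (6), and let $d\ge M+968M^3\log(200M^2Q)$. There is a random convex, 1-Lipschitz, $C^\infty$ function $\psi\ge0$ on $\mathbb R^d$ that attains its minimum and has the following properties.*

*(a) Always, $\psi(0)\le1/(16R)$, and $\|\nabla\psi(y)+\nu y\|>1/32$ whenever $\|y\|\ge1/2$ and $\nu\ge0$.*

*(b) For any randomized method making $M$ rounds of at most $Q$ exact queries, the following holds with probability at least $0.99$. For every $y$ with $\|\nabla\psi(y)\|\le1/32$, there are $h_1,\dots,h_M\ge0$ with*
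$$
\sum_jb_jh_j\le\big(\|\mathbf b\|+8\|\nabla\psi(y)\|+\sqrt D\big)^2\tag{9}
$$
*such that, for every $k\le M$, each query $x$ of round $k$ satisfies*
$$
\|x-y\|\ge\frac1{16R}\Big(\sum_{j=k}^Me^{-2(h_1+\dots+h_j)}\Big)^{1/2}.\tag{10}
$$

*Proof.* Let $U$ be a Haar-distributed orthogonal matrix with columns $U_j$, and put
$$\psi(x):=\frac{\bar F(8RU^\top x)}{64R}.$$
Everything except (b) follows from Lemma 3 by scaling.

For (b), fix the method's random seed. Consider an auxiliary execution in which round $k$ is answered using $F^k$ in place of $F$, with the same convolution, rotation and scaling. If the method is undefined on some transcript, let it query the origin. Convolution with a radial density commutes with rotations, so the answers in round $k$ depend on $U$ only through $U_1,\dots,U_k$. The queries of round $k$ thus depend only on $U_1,\dots,U_{k-1}$.

Given those columns, each $U_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. A uniform unit vector $u\in\mathbb R^n$ satisfies $\Pr\{|u_1|>t\}\le2e^{-nt^2/2}$ (Ball, 1997). There are at most $M^2Q$ pairs of a query and an index $j$. Hence, except with probability
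$$2M^2Q\,e^{-(d-M)\gamma^2/8}\le0.01,$$
the point $8RU^\top x$ is $k$-generic for every $k$ and every query $x$ of round $k$.

On this event, Lemma 4(a) shows that the true and auxiliary functions agree near each query. By induction on the rounds, the two executions coincide.

Given $y$, apply Lemma 3(a) at $8RU^\top y$, where the gradient of $\bar F$ has norm $8\|\nabla\psi(y)\|\le1/4$. Lemma 1 supplies the numbers $h_j$ and gives (9). Lemma 4(b) and the inequality $(1+h)^{-1}\ge e^{-h}$ give (10). ∎

**Lemma 6 (Fixed budget).** *Let $0<\eta\le1/32$. In Lemma 5, take $M=2N$, $b_j=8\eta/\sqrt M$ and $R=\sqrt M$. With probability at least $0.99$, the output after $N$ rounds is at distance more than $\frac1{32}e^{-46\eta\sqrt N}$ from the set $\{y:\|\nabla\psi(y)\|\le\eta\}$.*

*Proof.* Here $D=0$ and $\|\mathbf b\|=8\eta$. So (9) gives $\sum_jh_j\le32\eta\sqrt M\le46\eta\sqrt N$. Treat the output as a query of round $N+1$. The sum in (10) then has $N$ terms, and the distance is at least $e^{-46\eta\sqrt N}/(16\sqrt2)$. ∎

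### B.4 Proof of Theorem 1

Take $f=G_f\psi$, with $\psi$ from Lemma 6 and $\eta=\epsilon/G_f$. Every $y\in\mathcal K_\epsilon$ satisfies $\|\nabla\psi(y)+\nu y\|\le\eta$ for some $\nu\ge0$. Lemma 5(a) forces $\|y\|<1/2$, and complementarity then gives $\nu=0$. Hence
$$
\mathcal K_\epsilon\subseteq\{y:\|\nabla\psi(y)\|\le\epsilon/G_f\}.\tag{11}
$$
Lemma 6 gives the bound for the random instance. Averaging over $U$ gives a fixed instance with the same guarantee. ∎

### B.5 Proof of Necessity in Theorem 3

Suppose that $\sum_ja_j^2=\infty$ and that some method satisfies (3). Put $\Sigma_j:=\sum_{i\le j}a_i^2$. By the Abel–Dini theorem, $\sum_ja_j^2/\Sigma_j$ diverges and $\sum_ja_j^2/\Sigma_j^2$ converges. Define
$$
b_j:=c\,\big(a_j/\Sigma_j+j^{-2/3}\big),
$$
with $c>0$ so small that the infinite sequence has $\ell_2$ norm at most $1/400$.

This sequence is nonincreasing, each of its initial segments is admissible, and $\sum_ja_jb_j=\infty$. Since $\sum_{i\le j}b_i\ge cj^{1/3}$, one finite $R$ satisfies (6) for all $M$.

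Fix $M$, and take $\psi$ from Lemma 5 with $Q=2$. Run the method on $f=G_f\psi$ with the ball constraint of Theorem 1. The inclusion (11) holds here too, since it uses only Lemma 5(a). Let round $k$ consist of the $k$th query and the reported point $\hat x_{k-1}$.

The events in (3) and Lemma 5(b) occur together with positive probability. Take such an outcome and its point $y$. Then (9) gives
$$\sum_{j\le M}b_jh_j\le\big(\tfrac1{400}+\tfrac14+\sqrt{1/5}\big)^2\le1 .$$
Keeping only the first term in (10), we get for every $k\le M$
$$
\frac1{16R}\exp\Big(-\sum_{j\le k}h_j\Big)\le\|\hat x_{k-1}-y\|\le C\exp\Big(-\sum_{j<k}a_j\Big).
$$
Thus every partial sum $\sum_{j\le k}(a_j-h_j)$ is at most $C':=a_1+\log(16RC)$. Since $(b_j)$ is positive and nonincreasing, summation by parts yields
$$
\sum_{j\le M}a_jb_j\le\sum_{j\le M}b_jh_j+b_1C'\le1+b_1C' .
$$
The right side does not depend on $M$. This contradicts $\sum_ja_jb_j=\infty$. ∎

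### B.6 Proof of Theorem 4(b)

Take $\psi$ from Lemma 6 with $Q=1$ and $\eta=2\epsilon/\kappa$. On $\mathbb R^d\times\mathbb R$, define
$$
f(x,t):=t,\qquad g(x,t):=\kappa\psi(x)+2\big[\|x\|-\tfrac12\big]_+^2-t+2t^2 .
$$
The function $g$ is convex and $C^1$. On $\mathcal B$, its gradient has norm at most $\sqrt{(\kappa+2)^2+25}\le6\kappa$. Since $\psi\ge0$, feasibility implies $0\le t\le1/2$ and $\|x\|\le3/4$. Hence $\mathcal C\subset\mathcal B$.

We have $R=\sqrt{2N}\ge\kappa$, so $\kappa\psi(0)\le1/16$. The initial point $(0,1/4)$ therefore has $g\le-1/16$. By convexity and $\operatorname{diam}\mathcal B=2$, it follows that $\|\nabla g\|\ge1/32$ wherever $g=0$. This verifies Assumption 1(C).

Let $(x,t)\in\mathcal K_\epsilon$ have multiplier $\mu$. The last coordinate of the KKT residual gives $\mu(1-4t)\ge1-\epsilon$. Since $t\ge0$, we get $\mu\ge1/2$. The other coordinates then give $\|\nabla\psi(x)+\nu x\|\le\eta$, where $\nu\ge0$ vanishes if $\|x\|\le1/2$. Lemma 5(a) forces $\|x\|<1/2$, so $\|\nabla\psi(x)\|\le\eta$.

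Each call can be answered with one query to $\psi$. Apply Lemma 6 to the first $d$ coordinates of the output, and average over $U$. ∎

## C Proofs of the Upper Bounds

Write $\mathcal A:=\partial\Psi+N_{\mathcal B}$. The map $\mathcal A+\rho\,\mathrm{Id}$ is the subdifferential of a closed convex function. Hence $\mathcal A$ has closed graph, and
$$
\langle r-r',y-y'\rangle\ge-\rho\|y-y'\|^2\qquad\text{for }r\in\mathcal A(y),\ r'\in\mathcal A(y').\tag{12}
$$
For $\beta'>\rho$, let $Y(x,\beta')$ be the minimizer of $\Psi+\frac{\beta'}2\|\cdot-x\|^2$ over $\mathcal B$. The point $y=Y(x,\beta')$ satisfies $\beta'(x-y)\in\mathcal A(y)$.

### C.1 The Penalty and the Inner Solver

The first lemma is the witness argument of Deng et al., stated for both constraint settings.

**Lemma 7 (Feasible witness).** *If $r\in\mathcal A(y)$ and $\|r\|<G_f$, then $y\in\mathcal C$ and $r=v+\mu\nabla g(y)$, where $v\in\partial f(y)$, $\mu\ge0$ and $\mu g(y)=0$.*

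*Proof.* Since $\nabla g\ne0$ where $g=0$, we have $N_{\mathcal C}(p)=\{\mu\nabla g(p):\mu\ge0,\ \mu g(p)=0\}$ for all $p\in\mathcal C$.

We first show that the slope bound in (N) also holds in case (C). Let $x\in\mathcal B\setminus\mathcal C$, $p=\mathcal P_{\mathcal C}(x)$ and $n\in N_{\mathcal B}(x)$. Then $x-p$ is a positive multiple of $\nabla g(p)$, so
$$\langle\nabla g(x)+n,\ x-p\rangle\ge\langle\nabla g(p),x-p\rangle\ge\sigma\|x-p\| .$$

Now write $r=v+\lambda\vartheta\nabla g(y)+n$, with $v\in\partial f(y)$, $n\in N_{\mathcal B}(y)$ and $\vartheta\in\partial[\cdot]_+(g(y))$. If $g(y)>0$, then $\vartheta=1$ and $\|r\|\ge\lambda\sigma-G_f=G_f$, a contradiction. So $y\in\mathcal C$. In case (N) we have $n=0$. In case (C) we have $n\in N_{\mathcal C}(y)$, and it can be absorbed into $\mu\nabla g(y)$. ∎

The next estimate is the usual last-iterate bound (Rakhlin et al., 2012). The iterates stay within $G/\beta'$ of the center, which keeps the radius of $\mathcal B$ out of the bound.

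**Lemma 8 (Inner accuracy).** *Let $x\in\mathcal B$, $\beta'>0$ and $\beta'\ge2\rho$. Conditionally on the past,*
$$\mathbb E\|\operatorname{PSM}(x,\beta',K')-Y(x,\beta')\|^2\le\frac{16G^2}{\beta'^2K'} .$$

*Proof.* Let $\eta_s=2/(\beta'(s+1))$, so that $\eta_s\beta'\le1$. Nonexpansiveness of $\mathcal P_{\mathcal B}$ gives
$$\|z_{s+1}-x\|\le(1-\eta_s\beta')\|z_s-x\|+\eta_sG .$$
By induction, $\|z_s-x\|\le G/\beta'$. Every stochastic subgradient of the subproblem therefore has norm at most $2G$.

The subproblem is $\beta'/2$-strongly convex. So $\Delta_s:=\mathbb E\|z_s-Y(x,\beta')\|^2$ satisfies
$$
\Delta_{s+1}\le(1-\beta'\eta_s)\Delta_s+4G^2\eta_s^2=\frac{s-1}{s+1}\Delta_s+\frac{16G^2}{\beta'^2(s+1)^2}.
$$
Multiply by $s(s+1)$ and sum over $s\le K'$. ∎

### C.2 The Two Outer Loops

Define
$$
\beta_j:=2^j\beta,\qquad y_j:=Y(w_j,\beta_j),\qquad r_j:=\beta_j(w_j-y_j)\in\mathcal A(y_j),
$$
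and, for $j\ge1$, the scaled error $e_j:=\beta_j(w_j-y_{j-1})$.

**Lemma 9 (First loop).** *With the parameters (2), $\mathbb E\|r_0\|^2\le\epsilon^2/9$.*

*Proof.* Let $\Phi(x)$ be the optimal value of the problem defining $Y(x,\beta)$, and put $\bar x_t=Y(x_t,\beta)$. Using $\bar x_t$ as a candidate in $\Phi(x_{t+1})$ gives
$$
\Phi(x_{t+1})\le\Phi(x_t)-\tfrac\beta2\|x_t-\bar x_t\|^2+\tfrac\beta2\|x_{t+1}-\bar x_t\|^2 .
$$
Also $\Phi(x_0)-\Phi(x_T)\le\Psi(x_0)-\min_{\mathcal B}\Psi\le2G$. Summing and applying Lemma 8, we obtain
$$\mathbb E\|r_0\|^2\le\frac{4\beta G}T+\frac{16G^2}K\le\frac{\epsilon^2}9 .\qquad∎$$

Exact proximal steps on a convex function do not increase the residual (Güler, 1991). We need a perturbed form of this fact.

**Lemma 10 (Second loop).** *Let $\beta>0$, $\beta\ge8\rho$ and $S\le\infty$. Suppose that $\mathbb E\|r_0\|^2\le\epsilon^2/9$ and $\sum_j1/K_j\le1/(5K)$. Put*
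$$Z:=2\|r_0\|^2+\tfrac52\sum_{j=1}^S\|e_j\|^2 .$$
*Then $\|r_j\|^2\le Z$ for all $j$, and $\mathbb EZ\le\epsilon^2/3$. In particular, $\Pr\{Z\le\epsilon^2\}\ge2/3$.*

*Proof.* Since $y_j-y_{j-1}=(e_j-r_j)/\beta_j$, inequality (12) gives
$$\langle r_j-r_{j-1},\ r_j-e_j\rangle\le\frac\rho{\beta_j}\|r_j-e_j\|^2 .$$
Twice the left side equals
$$\|r_j\|^2-\|r_{j-1}\|^2-\|e_j\|^2+\|r_j-r_{j-1}-e_j\|^2 .$$
Drop the last square, and use $\|r_j-e_j\|^2\le2\|r_j\|^2+2\|e_j\|^2$ and $4\rho/\beta_j\le2^{-j-1}$. This gives
$$
(1-2^{-j-1})\|r_j\|^2\le\|r_{j-1}\|^2+\tfrac54\|e_j\|^2 .
$$
The first claim follows because $\prod_{j\ge1}(1-2^{-j-1})\ge1/2$.

Lemma 8 gives $\mathbb E\|e_j\|^2\le64G^2/K_j$. Hence $\mathbb EZ\le2\epsilon^2/9+32G^2/K\le\epsilon^2/3$. Markov's inequality gives the last claim. ∎

### C.3 Proof of Theorem 2

The number of calls is $KT+5KS^2\le N$, and $\sum_j1/K_j\le1/(5K)$. By Lemmas 9 and 10, $\|r_S\|\le\epsilon$ with probability at least $2/3$. On this event, Lemma 7 gives $y_S\in\mathcal K_\epsilon$.

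Since $y_S$ is feasible, $\|\hat x-w_S\|\le\|y_S-w_S\|$. Therefore
$$
\|\hat x-y_S\|\le2\|w_S-y_S\|\le\frac{2\epsilon}{2^S\beta}\le\frac{4\epsilon}\beta\,2^{-\sqrt{N/(10K)}} .
$$
To finish, use $K\le289G^2/\epsilon^2$ and $(\log2)/\sqrt{2890}>1/78$. ∎

### C.4 Proof of Sufficiency in Theorem 3

Replacing $a_j$ by $a_j+1/j$ only strengthens (3), so we may assume $\sum_ja_j=\infty$. Write $L(N):=\sum_{i\le N}a_i$.

Choose $N_1\ge KT$ with $\sum_{i>N_1}a_i^2\le1/(20K)$. Then $a_i<1/10$ for $i>N_1$. We can thus split the integers above $N_1$ into consecutive blocks $I_1,I_2,\dots$ with
$$\tfrac12\le\sum_{i\in I_j}a_i\le\log2 .$$

Run Algorithm 1 with $S=\infty$ and $K_j=|I_j|$, omitting the projection. By Cauchy–Schwarz, $1/K_j\le4\sum_{i\in I_j}a_i^2$. Hence $\sum_j1/K_j\le1/(5K)$, and Lemma 10 applies.

On the event $Z\le\epsilon^2$, all $r_j$ and $e_j$ have norm at most $\epsilon$. Thus
$$\|w_j-w_{j-1}\|\le\frac{\|e_j\|}{\beta_j}+\frac{\|r_{j-1}\|}{\beta_{j-1}}\le\frac{3\epsilon}{\beta_j}.$$
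So $w_j$ and $y_j$ converge to a common limit $y$, with $\|w_{j-1}-y\|\le6\epsilon\,2^{-j}/\beta$. Since $\mathcal A$ has closed graph, $\mathcal A(y)$ contains a vector of norm at most $\epsilon$. Lemma 7 gives $y\in\mathcal K_\epsilon$.

Report $x_0$ for $N\le N_1$. For $N\in I_j$, report $w_{j-1}$, which takes fewer than $N$ calls to compute. For such $N$ we have $L(N)\le L(N_1)+j\log2$. Hence (3) holds with $C=\max\{2,6\epsilon/\beta\}\,e^{L(N_1)}$. ∎

### C.5 Proof of Theorem 4(a)

Run steps 1 and 2 of Algorithm 1. Average $K$ fresh stochastic gradients at $w_0$ to obtain $\bar v$, and return $\hat x=\mathcal P_{\mathcal C}(w_0-\bar v/\beta)$.

The error $\xi:=\|\bar v-\nabla f(w_0)\|$ satisfies $\mathbb E\xi^2\le G_f^2/K\le\epsilon^2/288$. By Lemma 9 and Markov's inequality, $\|r_0\|^2+\xi^2\le\epsilon^2$ with probability at least $2/3$.

On this event, Lemma 7 gives $y_0=\mathcal P_{\mathcal C}(w_0-\nabla f(y_0)/\beta)$. Nonexpansiveness and $\beta=8\ell$ then yield $\beta\|\hat x-w_0\|\le\frac98\|r_0\|+\xi$. The vector $n:=\beta(w_0-\hat x)-\bar v$ lies in $N_{\mathcal C}(\hat x)$, and
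$$
\|\nabla f(\hat x)+n\|\le\xi+\tfrac98\beta\|\hat x-w_0\|\le\tfrac{81}{64}\|r_0\|+\tfrac{17}8\xi\le3\epsilon,
$$
where the last step is Cauchy–Schwarz. Thus $\hat x\in\mathcal K_{3\epsilon}$. Running the procedure with $\epsilon/3$ proves the claim. ∎

## D Proof of Corollary 1

**Upper bound.** Run step 3 of Algorithm 1 with $\mathcal B$ replaced by $\mathbb R^d$, and with
$$\Psi=f,\qquad G=G_f,\qquad\rho=0,\qquad w_0=0,\qquad\beta=\epsilon/3,\qquad K_j=5SK.$$
The proofs of Lemmas 8 and 10 are unchanged. Comparing $y_0$ with a minimizer of $f$ in the unit ball gives $\|y_0\|\le1$, so $\|r_0\|\le\epsilon/3$.

With exact subgradients the run is deterministic, so $Z\le\epsilon^2/3$. Hence $y_S$ is $\epsilon$-stationary and $\|w_S-y_S\|\le3\cdot2^{-S}$. Taking $S=\lceil\log_2(3/\delta)\rceil$ uses $5KS^2$ queries, as claimed. The point $w_S$ is also $(\delta,\epsilon)$-Goldstein stationary.

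**Lower bound.** Take $f=G_f\psi$, with $\psi$ from Lemma 6 and $\eta=\epsilon/G_f$. Its minimizers lie in $\mathcal B$ by Lemma 5(a). Success with probability $2/3$ requires
$$\frac{46\,\epsilon\sqrt N}{G_f}\ge\log\frac1{32\delta}\ge\frac16\log\frac1\delta .$$

**Goldstein stationarity.** Let $x$ be $(\delta,\epsilon)$-Goldstein stationary. Averaging the subgradient inequalities gives
$$f(z)\ge f(x)-\epsilon\|z-x\|-2G_f\delta\qquad\text{for all }z.$$
As in Ekeland (1974), let $y$ minimize the coercive function $f+2\epsilon\|\cdot-x\|$. Then $y$ is $2\epsilon$-stationary. Comparing its value with that of $x$ gives
$$\|y-x\|\le2G_f\delta/\epsilon\le2\sqrt\delta\le1/64 .$$
The preceding lower bound needs only a residual tolerance of at most $G_f/32$, so it applies with tolerances $(2\sqrt\delta,\,2\epsilon)$. Since $\delta\le2^{-14}$, we have $\log\frac1{2\sqrt\delta}\ge\frac13\log\frac1\delta$, which completes the proof. ∎
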